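# Sound Approximation of Concurrent Stochastic Reachability Games in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration (SVI) encloses reachability values between lower and upper bounds, and it was recently extended to turn-based stochastic games with end components. On some probabilistic cycles its number of steps does not depend on the probabilities. However, SVI lacks this property in general and does not cover concurrent games. We give a different algorithm that has the property on every finite concurrent stochastic game. Given $n$ states, at most $m$ actions per player and state, and arbitrary real probabilities, it encloses the values in intervals of width $\varepsilon$ using $\mathrm{poly}(n,m,\log(1/\varepsilon))$ arithmetic operations and comparisons. On rational input, all intermediate numbers have polynomial length. It also returns bounds within a factor $1+\varepsilon$ of each other and memoryless strategies certifying them, both written symbolically with rational powers of the input probabilities. The proof builds on the polynomial-time value approximation of Asadi, Chatterjee, Ibsen-Jensen and Totzke.

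## 1 Introduction

*Value iteration (VI)* approaches the reachability values of a stochastic game from below, without revealing how much error remains. Bounded VI therefore maintains an upper bound as well. End components, in which a play can stay forever, obstruct its convergence. They have been treated by collapsing [11], deflating [13] and widest paths [17], and recently also in concurrent games [10].

*Sound value iteration (SVI)* [18] instead extrapolates step-bounded probabilities by a geometric series. Azeem, Křetínský and Weininger [3, Thm. 4.6] extend it to turn-based games with end components. Their theorem asserts termination with an $\varepsilon$-approximation and gives no bound on the number of iterations. They leave concurrent games as future work.

The appeal of SVI is that a single state with a self-loop takes one iteration, however rarely the loop is left. This independence of the probabilities already fails for two states. Let $s_0$ and $s_1$ move to each other with probability $p\le 1/2$. Let $s_0$ move to the target and $s_1$ to the sink with probability $p$, and let both loop otherwise. The values are $2/3$ and $1/3$, so after $i$ iterations the intervals of SVI have width at least $(1-p)^i/3$. Reaching width $1/6$ takes at least $1/(2p)$ iterations. In concurrent games, VI can even need doubly exponentially many iterations [12].

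Other methods have recently given much better worst-case bounds. A preprint of OpenAI [16], as reported in [2], gives a strongly polynomial algorithm for linear programming and settles turn-based games. Building on it, Asadi, Chatterjee, Ibsen-Jensen and Totzke [2] approximate the values of concurrent games in polynomial time. This is the closest earlier result. Its error is additive, its number of steps depends on the binary length of the probabilities, and it makes no claim about strategies. Asadi and Chatterjee [1] had shown that short certificates exist. In this paper, **we compute certified bounds for all finite concurrent reachability games with a polynomial number of operations that does not depend on the probabilities**.

First, we treat probabilities that are short sums of powers of two. We express both bounds and both strategies by one constraint system. Its approximate satisfiability reduces to the value of an auxiliary game, and bisection then yields a certificate.

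Second, we treat arbitrary probabilities. We apply the method of Frank and Tardos [7] to their *logarithms*, which we access only by comparing products. This gives a game of the first kind. Its probabilities can be very far from the original ones, so the main task is to carry its certificate back. We do this by a linear program over the exponents.

*Our contribution* is as follows.

- We enclose the values in intervals of width $\varepsilon$ in strongly polynomial time, with polynomial dependence on $\log(1/\varepsilon)$ and no assumption on end components (Thm. 4.4).
- Within the same bound we obtain *relative* precision and memoryless strategies for both players, in symbolic form. Explicit numbers of relative precision cannot be computed within such a bound (Sec. 5).
- The operation bound for additive precision extends to mean payoff with rewards in $[0,1]$ (Sec. 6).

The novelty we claim concerns concurrent games. The result strengthens the guarantee of [3], but the algorithm is not a variant of SVI. Its polynomial has high degree, and we make no claim about practical speed.

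## 2 Preliminaries

We write $\log$ for the binary logarithm. The precision parameters $\varepsilon,\rho,\kappa$ are negative powers of two. "Polynomial" always allows polynomial dependence on their logarithms.

**Definition 2.1 (Concurrent stochastic game).** A *game* has a set $S$ of $n\ge3$ states, including an absorbing target $\mathsf f$ and an absorbing sink $\mathsf z$. In a state $s$, Maximizer and Minimizer simultaneously choose actions $a$ and $b$ from nonempty sets of size at most $m$. The next state is $t$ with probability $\delta(s,a,b,t)$.

Turn-based games are those where at most one player has a choice in each state. Several targets can be merged into one, and $\mathsf z$ may be unreachable. We put $S^?=S\setminus\{\mathsf f,\mathsf z\}$. The vector $p=(p_1,\dots,p_k)$ lists the positive numbers $\delta(s,a,b,t)$ with $s\in S^?$ and $t\ne s$, so $k\le n^2m^2$.

The *value* is $V(s)=\sup_\sigma\inf_\tau\mathcal P_s^{\sigma,\tau}(\lozenge\mathsf f)$, where $\sigma$ and $\tau$ range over the randomized strategies of Maximizer and Minimizer. A *memoryless* strategy $\sigma$ plays a fixed distribution $\sigma_s$ in each state $s$.

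### 2.1 Value iteration and certificates

A *valuation* is a function $x:S\to[0,1]$ with $x(\mathsf f)=1$ and $x(\mathsf z)=0$. Its *drift* is
$$d_x(s,a,b)=\sum_{t\neq s}\delta(s,a,b,t)\,\bigl(x(t)-x(s)\bigr),$$
extended linearly to distributions over actions. Let $D_x(s)$ be the value of the matrix game $d_x(s,\cdot,\cdot)$. The Bellman update replaces $x(s)$ by $x(s)+D_x(s)$. It is monotone and continuous, and $V$ is its least fixpoint among valuations [5, 6]. Comparing the matrices entry by entry shows:
$$\text{if } s \text{ maximizes } x-x', \text{ then } D_x(s)\le D_{x'}(s). \tag{1}$$

The following notion goes back to Everett [6].

**Definition 2.2 (Certificates).** Let $L,U$ be valuations and $\sigma,\tau$ memoryless strategies.

- $(L,\sigma)$ is a *lower certificate* if $d_L(s,\sigma_s,b)>0$ for all $b$ and all $s\in S^?$ with $L(s)>0$.
- $(U,\tau)$ is an *upper certificate* if $d_U(s,a,\tau_s)\le0$ for all $a$ and all $s\in S^?$.

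**Lemma 2.3.** *Certificates satisfy, in every state $s$,*
$$L(s)\le\inf_{\tau'}\mathcal P_s^{\sigma,\tau'}(\lozenge\mathsf f)\le V(s)\le\sup_{\sigma'}\mathcal P_s^{\sigma',\tau}(\lozenge\mathsf f)\le U(s).$$

*Proof.* The Bellman update does not increase $U$, so its least fixpoint satisfies $V\le U$. If $L-V$ had a positive maximum at $s$, then $s\in S^?$ and $L(s)>0$. By (1), $0<D_L(s)\le D_V(s)=0$, which is absurd. Hence $L\le V$. Applying these two facts to the games obtained by fixing $\tau$ and $\sigma$, respectively, gives the outer inequalities. The inner ones follow from the definition of $V$. ∎

For $0<\lambda<1$, the *discounted value* $V^\lambda$ is the unique valuation $x$ with $x(s)=(1-\lambda)(x(s)+D_x(s))$ on $S^?$. Equivalently,
$$D_{V^\lambda}(s)=\tfrac{\lambda}{1-\lambda}V^\lambda(s)\qquad(s\in S^?). \tag{2}$$
Together with optimal strategies of its matrix games, $V^\lambda$ is a lower certificate, so $V^\lambda\le V$. Every accumulation point for $\lambda\to0$ is thus a fixpoint below $V$. Consequently $V^\lambda\to V$.

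### 2.2 Computational model and known results

We call an algorithm *strongly polynomial* if it meets two conditions.

1. On real input it performs $\mathrm{poly}(n,m,\log(1/\varepsilon))$ arithmetic operations ($+,-,\times,\div$), comparisons and bit operations.
2. On rational input, all its numbers have length polynomial in the input length and $\log(1/\varepsilon)$.

In particular, roots, logarithms and rounding are not primitive operations.

A *sparse number* is given as a sum of terms $\pm2^j$, with the integers $j$ in binary. Sparse numbers can be added, multiplied and compared in polynomial time [1, 2]. A game is *sparse* if its probabilities are given in this form. Throughout, "polynomial time" refers to a Turing machine.

For a matrix $W$, let $|W|$ be its entrywise absolute value. A sign is *$(\nu,\mu)$-correct* for $W$ if it is $+1$ whenever $\operatorname{val}(W-\nu|W|)\ge\mu$, and $-1$ whenever $\operatorname{val}(W+\nu|W|)\le-\mu$.

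**Theorem 2.4 ([2]).** *Let $i,M\ge1$ be integers, and put $\lambda=2^{-M}$, $\nu=2^{-i-\lfloor\log(n+1)\rfloor-10}$ and $\mu=2^{-M-i-4}$.*

*(a) (Thm. 2.5 with Lem. 4.1 there.) For every game with rational probabilities, a deterministic procedure finds a sparse vector within $2^{-i}$ of $V^\lambda$. It accesses the game only by submitting sparse vectors $x\in\mathbb R^S$ and receiving, for each $s$, a $(\nu,\mu)$-correct sign for the matrix*
$$\Bigl[\lambda\cdot\mathbf 1_{s=\mathsf f}+(1-\lambda)\sum_t\delta(s,a,b,t)\,x(t)-x(s)\Bigr]_{a,b}.$$
*Its running time, excluding the answers, is polynomial in $n$, $i$ and $\log M$.*

*(b) (Lem. 5.1 there.) For a matrix of sparse integers, a $(\nu,1)$-correct sign can be computed in time polynomial in its size and $\log(1/\nu)$.*

We also use a weak form of the standard bound on solutions of polynomial systems.

**Theorem 2.5 ([4]).** *There is a constant $c$ with the following property. Consider $\ell$ polynomial equations and weak inequalities of degree at most two in $v$ real variables, with integer coefficients of bit length at most $\Lambda$. If they have a solution, they have one of norm at most $2^{\Lambda2^{c(\ell+v)}}$.*

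A number has *height* at most $\Lambda\ge1$ if it is an integer multiple of $2^{-\Lambda}$ and has absolute value at most $2^\Lambda$. The height of a sparse number is at most exponential in its size. Let $q$ be a variable or a difference of two variables. Adding a variable $q'\ge0$ with $qq'=1$ and clearing denominators gives an integer constant $c'$ such that:

> **(★)** If such a system with coefficients of height at most $\Lambda$ has a solution with $q>0$, then it has one with $q\ge2^{-M}$, where $M=\Lambda2^{c'(\ell+v)}$.

## 3 Sound bounds for sparse games

This section computes certificates for sparse games. Sec. 3.1 approximates the values, which is a small step from [2]. Sec. 3.2 uses these approximations to solve constraint systems, and Sec. 3.3 turns an approximate solution into exact certificates.

### 3.1 Computing the values

Let $\mathcal C(\rho,\lambda)$ be the following system in the unknowns $L,U$ and memoryless $\sigma,\tau$. Here $s$ ranges over $S^?$, and $a,b$ range over its actions.

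- **(C1)** $L$ and $U$ are valuations.
- **(C2)** $d_U(s,a,\tau_s)\le0$.
- **(C3)** $d_L(s,\sigma_s,b)\ge\lambda L(s)$.
- **(C4)** $U(s)\le(1+\rho)L(s)$.

**Lemma 3.1.** *Given a sparse game and $\rho$, one can compute in polynomial time an integer $M\ge1$, in binary, such that $\mathcal C(\rho,2^{-M})$ is satisfiable.*

*Proof.* Take $U=V$ and $L=V^\lambda$, with optimal strategies of their matrix games. Then (C1)–(C3) hold, using (2). Since $V^\lambda\to V$, (C4) holds for small $\lambda>0$.

With $\lambda$ as a further variable, the system has degree two. By (★), it has a solution with $\lambda\ge2^{-M}$, where $M$ has polynomial length. Decreasing $\lambda$ to $2^{-M}$ preserves (C3). ∎

**Lemma 3.2.** *The values of a sparse game can be approximated within $\varepsilon$ in polynomial time.*

*Proof.* Apply Lem. 3.1 with $\rho=\varepsilon/2$. Let $\lambda=2^{-M}$, and fix a solution of $\mathcal C(\rho,\lambda)$. By (2), $x=V^{\lambda/2}$ satisfies $D_x\le\lambda x$ on $S^?$. A positive maximum of $L-x$ at $s$ would give
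$$\lambda L(s)\le D_L(s)\le D_x(s)\le\lambda x(s)$$
by (1), a contradiction. Thus $L\le x\le V\le U\le L+\rho$.

It remains to approximate $x$ within $\varepsilon/2$ by Thm. 2.4(a). The queried matrices have sparse entries of polynomial size. Multiply each matrix by a power of two that is at least $1/\mu$ and makes it integral. Thm. 2.4(b) then supplies a sign that is $(\nu,\mu)$-correct for the original matrix. ∎

### 3.2 Solving drift systems

**Definition 3.3 (Drift system).** A *drift system* $\Sigma$ has a finite set $I$ of nodes. Node $i$ carries an unknown real $x_i$ and an unknown distribution $\pi_i$ on a finite nonempty set $O_i$. Every constraint belongs to a node $i$ and has the form
$$\sum_{o\in O_i}\pi_i(o)\Bigl(\sum_{j\ne i}\phi(o,j)(x_j-x_i)+c^+(o)-c^-(o)\Bigr)\le0, \tag{3}$$
with nonnegative sparse coefficients $\phi,c^+,c^-$. We require that the constraints $x_j-x_i-2\le0$ are present for all $i\ne j$.

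For $0\le\theta\le1/2$, the *relaxation* $\Sigma[\theta]$ multiplies every $c^+$ by $1-\theta$ and every $c^-$ by $1+\theta$.

Increasing $\theta$ only weakens the constraints. Those with $c^+=c^-=0$ do not change.

**Lemma 3.4 (Test).** *Given $\Sigma$, $\kappa$ and a sparse $\theta\ge0$ with $\theta+\kappa\le1/2$, a polynomial-time test accepts if $\Sigma[\theta]$ is satisfiable, and rejects if $\Sigma[\theta+\kappa]$ is not.*

*Proof.* Let $\beta=\kappa/16$. We build a game on $I\cup\{\mathsf f,\mathsf z\}$. In state $i$, Minimizer chooses $o\in O_i$. Maximizer chooses either a constraint of $i$ or an extra action *coin*.

- Constraint (3) gives weight $\phi(o,j)$ to $j$, weight $2\beta(1-\theta)c^+(o)$ to $\mathsf f$, and weight $2\beta(1+\theta)c^-(o)$ to $\mathsf z$.
- *Coin* gives weight $1$ to each of $\mathsf f$ and $\mathsf z$.

Scale all weights by a common power of two so that each total is at most one, and put the remaining probability on a self-loop. The scaling does not affect the signs of drifts.

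Let $W$ be the value of this sparse game. Because of *coin*, $W\ge1/2$ on $I$. Approximate $W$ within $\beta$ by Lem. 3.2, and accept if all approximations on $I$ are at most $1/2+4\beta$.

Suppose $(x,\pi)$ solves $\Sigma[\theta]$. Translate $x$ so that $0\le x\le3$, and put $y(i)=1/2+\beta x_i$. Against $\pi_i$, the drift of $y$ under a constraint action is a positive multiple of
$$\sum_o\pi_i(o)\Bigl(\sum_j\phi(o,j)(x_j-x_i)+2(1-y(i))(1-\theta)c^+(o)-2y(i)(1+\theta)c^-(o)\Bigr). \tag{4}$$
Since $y(i)\ge1/2$, this is nonpositive, and so is the drift under *coin*. Hence $(y,\pi)$ is an upper certificate. Thus $W\le1/2+3\beta$ on $I$, and the test accepts.

Conversely, suppose the test accepts, so that $W\le1/2+5\beta$ on $I$. Put $y=W$ and $x_i=(W(i)-1/2)/\beta$. As $D_W(i)=0$, there are distributions $\pi_i$ making (4) nonpositive for all constraints. Moreover,
$$2(1-y(i))(1-\theta)\ge1-\theta-10\beta,\qquad 2y(i)(1+\theta)\le1+\theta+15\beta.$$
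Therefore $(x,\pi)$ solves $\Sigma[\theta+\kappa]$. ∎

The *quantities* of a drift system are the differences $x_j-x_i$ and the probabilities $\pi_i(o)$. We now estimate all of them with relative precision, however small they are.

**Lemma 3.5 (Estimates).** *Given a satisfiable $\Sigma$ and $\rho\le1/8$, one can compute in polynomial time a sparse number $\hat q$ for each quantity $q$, with the following property. There is one solution of $\Sigma[\rho]$ in which every quantity satisfies $q=\hat q=0$ or $e^{-4\rho}\le\hat q/q\le e^{4\rho}$.*

*Proof.* Upper and lower bounds on a quantity are constraints of the form (3). For example, $x_j-x_i\ge l$ with $l\ge0$ is the constraint $(x_i-x_j)+l\le0$ at node $j$. The bound $\pi_i(o)\le u$ has $c^+=\mathbf 1_{\{o\}}$ and $c^-\equiv u$. Relaxation leaves a requirement $q=0$ unchanged. For $0<l\le u$, the $\theta$-relaxation of $l\le q\le u$ implies
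$$\tfrac{1-\theta}{1+\theta}\,l\le q\le\tfrac{1+\theta}{1-\theta}\,u. \tag{5}$$

We add such bounds in rounds, using a parameter $\kappa$ fixed below. The invariant is that after $h$ rounds the current system $\Sigma'$ has a satisfiable relaxation $\Sigma'[h\kappa]$. Each round lists at most three candidate systems, at least one of which has a satisfiable $h\kappa$-relaxation. We run Lem. 3.4 on all of them and adopt an accepted one. This maintains the invariant.

We treat the quantities one after another, taking $x_j-x_i$ and $x_i-x_j$ together.

*Sign.* Let $M$ be given by (★) for $\Sigma'[h\kappa]$. The candidates add $q=0$, or $2^{-M}\le q\le4$, or, for a difference, $2^{-M}\le-q\le4$. All solutions have $|q|\le3$, so by (★) one candidate qualifies. If the first is adopted, we put $\hat q=0$. If the third is adopted, we continue with $-q$.

*Magnitude.* Split the current interval $[l,u]$ at a point $g$. The candidates replace it by $[l,g]$ and by $[g,u]$. Every solution has $q\le g$ or $q\ge g$, so one candidate qualifies. We first bisect the binary exponent until $u=2l$, and then split at midpoints until $u\le(1+\rho)l$. This takes $O(\log M+\log(1/\rho))$ rounds. We put $\hat q=l$.

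*Complexity.* At most two constraints per quantity are added. So the factor $2^{c'(\ell+v)}$ in (★) is always at most $2^P$, for a fixed $P$ polynomial in the size of $\Sigma$. New interval ends have $O(\log(1/\rho))$ significant bits and height $M+O(\log(1/\rho))$. Relaxation adds $O(\log(1/\kappa))$ to heights. Each quantity therefore raises the logarithm of the height by a polynomial amount.

Hence the sizes of all systems and the total number of rounds are bounded by a polynomial $R$ in the size of $\Sigma$, $\log(1/\rho)$ and $\log(1/\kappa)$. Choose the largest $\kappa$ with $R\kappa\le\rho$. Then $\log(1/\kappa)$ is polynomially bounded.

The $\rho$-relaxation of the final system has a solution. For this solution, (5) and $\frac{1+\rho}{1-\rho}\le e^{3\rho}$ give the claim. ∎

### 3.3 Computing certificates

We represent a valuation by the gaps between its consecutive values. A *layout* for a player consists of:

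- a surjection $\mathrm{lev}:S\to\{0,\dots,h\}$ with $\mathrm{lev}(\mathsf z)=0$ and $\mathrm{lev}(\mathsf f)=h\ge1$;
- for each $s\in S^?$, a nonempty set of that player's actions, called its support.

Its *entries* are positive gaps $g_1,\dots,g_h$ and a positive weight $\xi_{s,a}$ for each supported action. They define the valuation
$$x(s)=\frac{g_1+\dots+g_{\mathrm{lev}(s)}}{g_1+\dots+g_h}$$
and the memoryless strategy that plays proportionally to the weights.

For a Maximizer layout, a state $s\in S^?$ and an opposing action $b$, put
$$\mathsf{up}=\sum_{a,t}\ \sum_{\mathrm{lev}(s)<j\le\mathrm{lev}(t)}\xi_{s,a}\,\delta(s,a,b,t)\,g_j,\qquad
\mathsf{down}=\sum_{a,t}\ \sum_{\mathrm{lev}(t)<j\le\mathrm{lev}(s)}\xi_{s,a}\,\delta(s,a,b,t)\,g_j.$$
The sums contain only supported actions and positive probabilities. For a Minimizer layout, exchange the roles of $a$ and $b$. In both cases, the drift against the opposing action is a positive multiple of $\mathsf{up}-\mathsf{down}$.

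For sums $P,Q$ of positive terms, not both empty, define the *share* $[P:Q]=P/(P+Q)$. It is constant if one sum is empty. Otherwise it is an increasing, $\frac14$-Lipschitz function of $\ln(P/Q)$.

To absorb the errors of Lem. 3.5, we bend the lower valuation convexly and the upper one concavely. This device comes from the existence proofs in [1, 2].

**Theorem 3.6.** *Given a sparse game and $\rho\le1/64$, one can compute in polynomial time a layout with sparse entries for each player such that:*

1. *In Maximizer's layout, for every $s\in S^?$ of positive level and every $b$, the sum $\mathsf{up}$ is nonempty and $[\mathsf{up}:\mathsf{down}]\ge\frac12+2\rho$.*
2. *In Minimizer's layout, for every $s\in S^?$ and every $a$, either both sums are empty or $[\mathsf{down}:\mathsf{up}]\ge\frac12+2\rho$.*
3. *The respective valuations $\tilde L$ and $\tilde U$ satisfy $\tilde U\le e^{135n\rho}\tilde L$.*

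*Proof.* Take $\lambda=2^{-M}$ from Lem. 3.1. We write $\mathcal C(\rho,\lambda)$ as a drift system. It has nodes $s^U$ and $s^L$ for each state $s$, with $\mathsf z^U=\mathsf z^L=\mathsf z$ identified. Put
$$U(s)=x_{s^U}-x_{\mathsf z},\qquad L(s)=x_{\mathsf z}-x_{s^L}.$$
For $s\in S^?$, the distribution at $s^U$ is $\tau_s$ and the one at $s^L$ is $\sigma_s$. The other nodes have trivial distributions.

Then (C2) is a constraint at $s^U$. Condition (C3) is the following constraint at $s^L$:
$$\sum_a\sigma_s(a)\Bigl(\sum_t\delta(s,a,b,t)(x_{t^L}-x_{s^L})+\lambda(x_{\mathsf z}-x_{s^L})\Bigr)\le0.$$
Condition (C4) is the constraint $(x_{s^U}-x_{\mathsf z})+(1+\rho)(x_{s^L}-x_{\mathsf z})\le0$ at $\mathsf z$. We express (C1) by $0\le U(s)\le U(\mathsf f)$ and $U(\mathsf f)=1$, and likewise for $L$. These imply the bounds $x_j-x_i\le2$, which we add.

Apply Lem. 3.5, and let $(L,U,\sigma,\tau)$ be the solution of the relaxation that it describes. This solution satisfies (C2)–(C4) and the order constraints exactly, and $L(\mathsf f),U(\mathsf f)\in[1-\rho,1+\rho]$. The signs of the estimates reveal the levels of $L$ and $U$ and the supports of $\sigma$ and $\tau$. These are our layouts. With the exact gaps and probabilities as entries, we have
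$$\mathsf{up}>\mathsf{down}\ \text{ in item 1},\qquad \mathsf{down}\ge\mathsf{up}\ \text{ in item 2},\qquad \frac{U}{U(\mathsf f)}\le e^{4\rho}\frac{L}{L(\mathsf f)}. \tag{6}$$

As weights we output the estimated probabilities. If $\hat g_j$ is the estimated $j$-th gap, we output $(1+64\rho)^j\hat g_j$ for Maximizer and $(1+64\rho)^{h-j}\hat g_j$ for Minimizer.

Consider item 1 at a state of level $i$. Compared with the exact entries, each term of $\mathsf{up}$ is multiplied by at least $(1+64\rho)^{i+1}e^{-8\rho}$. Each term of $\mathsf{down}$ is multiplied by at most $(1+64\rho)^{i}e^{8\rho}$. Since $1+64\rho\ge e^{32\rho}$, we obtain $\mathsf{up}\ge(1+16\rho)\,\mathsf{down}$. Also $\mathsf{up}$ is nonempty by (6). The share is thus at least $\frac{1+16\rho}{2+16\rho}\ge\frac12+2\rho$. Item 2 is symmetric.

Finally, each gap is multiplied by a factor in $[e^{-4\rho},e^{(64n+4)\rho}]$. Each normalized valuation therefore changes by a factor of at most $e^{(64n+8)\rho}$. With (6), we get $\tilde U\le e^{(128n+20)\rho}\tilde L$, which gives item 3 as $n\ge3$. ∎

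## 4 Extending sound bounds to arbitrary probabilities

### 4.1 Why rounding does not suffice

Rounding the probabilities to floating-point numbers gives a sparse game, but its exponents need about $\log\log(1/\min_ip_i)$ bits. To remove this dependence, we have to change some probabilities by unbounded factors. Such changes must be coordinated, because values depend on products of probabilities.

**Example 4.1.** Let $S^?=\{s\}$, with two actions per player. The pairs $(1,1)$ and $(2,2)$ lead to $\mathsf f$ with probabilities $p_1$ and $p_4$. The pairs $(1,2)$ and $(2,1)$ lead to $\mathsf z$ with probabilities $p_2$ and $p_3$. Otherwise the play stays in $s$. For $x=x(s)$, the drift matrix is
$$\begin{pmatrix}p_1(1-x)&-p_2x\\-p_3x&p_4(1-x)\end{pmatrix}.$$
Its value has the sign of $p_1p_4(1-x)^2-p_2p_3x^2$. Hence
$$V(s)=\frac{\sqrt{p_1p_4}}{\sqrt{p_1p_4}+\sqrt{p_2p_3}}.$$
Even if $p_1\gg p_2\gg p_3\gg p_4$, this can be any number in $(0,1)$.

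Moreover, a certificate of the changed game need not be a certificate of the original one. Its gaps and weights have to change along with the probabilities.

### 4.2 Our solution

#### 4.2.1 Compressing the exponents

The next lemma is the construction of Frank and Tardos [7]. We include its proof because we need it for a real vector that is accessible only through signs.

**Lemma 4.2.** *Let $w\in\mathbb R^d$ be given by an oracle returning $\operatorname{sign}(\alpha\cdot w)$ for $\alpha\in\mathbb Z^d$, and let $N\ge1$ be an integer. In time polynomial in $d$ and $\log N$, one can compute $\bar w\in\mathbb Z^d$ with*
$$\operatorname{sign}(\alpha\cdot\bar w)=\operatorname{sign}(\alpha\cdot w)\quad\text{for all }\alpha\in\mathbb Z^d\text{ with }\|\alpha\|_1\le N.$$
*All queries satisfy $\|\alpha\|_1\le8NQ(2Q)^d$, where $Q=2^{d^2}(4N)^d$.*

*Proof.* If $w=0$, return $0$. Otherwise find $j$ with $|w_j|=\|w\|_\infty$. By bisection, round each coordinate of $w/|w_j|$ down to a multiple of $1/(4NQ)$, obtaining a rational vector $u$. These queries have norm at most $8NQ$.

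Simultaneous Diophantine approximation [14] finds, in polynomial time, an integer $1\le q\le Q$ and $v\in\mathbb Z^d$ with $\|qu-v\|_\infty\le1/(4N)$. Then
$$w'=qw-|w_j|\,v\qquad\text{satisfies}\qquad\|w'\|_\infty\le|w_j|/(2N).$$
In particular, $\|v\|_\infty\le q$. If $i=j$ or $w_i=0$, then $w'_i/|w_j|$ is an integer, so $w'_i=0$. Thus $w'$ has smaller support than $w$.

A query about $w'$ is a query about $w$ whose norm is at most $2Q$ times larger. Compute $\bar w'$ recursively, and return
$$\bar w=(N\|\bar w'\|_\infty+1)\,v+\bar w'.$$

Let $\|\alpha\|_1\le N$. If the integer $\alpha\cdot v$ is nonzero, it determines the signs of both $\alpha\cdot w$ and $\alpha\cdot\bar w$. Otherwise these are the signs of $\alpha\cdot w'$ and $\alpha\cdot\bar w'$, which agree by induction. The recursion has depth at most $d$, and each level adds $O(\log(NQ))$ bits. ∎

#### 4.2.2 Lifting the entries

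A *power product* of $p$ is a number $2^{e_0}p_1^{e_1}\cdots p_k^{e_k}$, represented by its rational exponents. A share $[P:Q]$ has *length at most $T$* if $P$ and $Q$ together consist of at most $T$ monomials, each with coefficient one and degree at most three. Repeated monomials are allowed.

**Lemma 4.3 (Compression and lifting).** *Let $p\in(0,1]^k$, integers $r,T\ge1$ and $\rho$ be given.*

*(a) A positive sparse vector $\tilde p$ with property (b) can be computed by a number of operations polynomial in $k$, $r$, $\log T$ and $\log(1/\rho)$. Its size obeys the same bound. On rational input, all numbers have length polynomial in these parameters and the input length.*

*(b) From any positive sparse $\tilde y\in\mathbb R^r$ and the data computed in (a), one can compute in polynomial time, without further access to $p$, power products $y_1,\dots,y_r$ of $p$ such that*
$$\bigl|\,[P:Q](p,y)-[P:Q](\tilde p,\tilde y)\,\bigr|\le\rho$$
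*for every share of length at most $T$.*

*Proof.* Let $K=2^C$ be the least power of two with $K\ge(T+2)/\rho$, and put
$$N=(k+1)\,(r+1)!\,(3KC)^{r+1}.$$
Let $H$ be the query bound of Lem. 4.2 for $d=k+1$, rounded up to a power of two. Then $\log H$ is polynomially bounded.

We use the following observation. If every variable changes by a factor of at most $2^{1/K}$, then $\ln(P/Q)$ changes by at most $6\ln2/K$. Hence
$$\text{such a change moves every share by at most }2/K. \tag{7}$$

Given $\tilde y$, we compute rationals $\gamma_j$ with $|\gamma_j-\log\tilde y_j|\le1/K$. This takes polynomial time: find the exponent and leading bits of $\tilde y_j$ by sparse comparisons, and evaluate the logarithm of the leading bits numerically.

To obtain $\tilde p$, square $1/2$ repeatedly until the result is at most $\min_ip_i$ or equals $2^{-H}$. This takes at most $\log H$ multiplications of numbers with $O(1+\log(1/\min_ip_i))$ bits. It tells us which of two cases applies.

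*Case 1: $\min_ip_i\ge2^{-H}$.* Find the binary exponent of each $p_i$ by bisection within the range just determined. Then find enough leading bits to get a sparse $\tilde p_i$ with $|\log\tilde p_i-\log p_i|\le1/K$. This meets the bounds in (a). For (b), take $y_j=2^{\gamma_j}$ and apply (7).

*Case 2: $\min_ip_i<2^{-H}$.* Put $p_0=2$ and $w=(\log p_0,\dots,\log p_k)$, so $w_0=1$. The sign of $\alpha\cdot w$ is found by comparing
$$\prod_{\alpha_i>0}p_i^{\alpha_i}\qquad\text{with}\qquad\prod_{\alpha_i<0}p_i^{-\alpha_i}.$$
For $\|\alpha\|_1\le H$, repeated squaring does this with $O(k\log H)$ multiplications. If the input is rational of length $\ell$, the case assumption forces $\ell>H$. The products then have $O(H\ell)=O(\ell^2)$ bits.

Run Lem. 4.2. Since $w_0>0$, also $\bar w_0>0$, and we put $\omega=\bar w/\bar w_0$. Thus $\omega_0=1$ and
$$\operatorname{sign}(\alpha\cdot\omega)=\operatorname{sign}(\alpha\cdot w)\qquad(\alpha\in\mathbb Z^{k+1},\ \|\alpha\|_1\le N). \tag{8}$$
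Compute sparse numbers $\tilde p_i$ with $|\log\tilde p_i-\omega_i|\le1/K$, by splitting $\omega_i$ into its integer and fractional parts. This proves the bounds in (a). We prove (b) in three steps.

*Step 1: a linear program for the exponents.* Consider each ordered pair of monomials of degree at most three, including the monomial $1$. There are polynomially many pairs. At the point $(2^\omega,2^\eta)$ with $\eta\in\mathbb R^r$, the logarithm of their quotient is a linear form $\Delta(\omega,\eta)$ with integer coefficients in $[-3,3]$. Whenever $\Delta(\omega,\gamma)\le C$, impose on $\eta$ the constraint
$$\Delta(\omega,\eta)\le\max\Bigl(-C,\ \frac{\lceil K\Delta(\omega,\gamma)\rceil}{K}\Bigr). \tag{9}$$
Multiply by $K$, and regard the constant on the right as the coefficient of $\omega_0=1$. This gives a system $A\eta\le E\omega$ with integer matrices $A,E$ whose entries have absolute value at most $3KC$.

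The vector $\gamma$ is feasible. For each $j$, one of the pairs $(y_j,1)$ and $(1,y_j)$ contributes a constraint, so $A$ has rank $r$. Hence the polyhedron has a vertex. Linear programming [19] finds one in polynomial time, together with a set $J$ of $r$ linearly independent tight rows. The vertex equals $R\omega$, where $R=A_J^{-1}E_J$.

*Step 2: the same basis works for $w$.* For each row $i$, consider
$$\alpha=|\det A_J|\cdot(E_i-A_iR).$$
By the Schur complement formula, its $l$-th entry is, up to sign,
$$\det\begin{pmatrix}A_J&E_{J,l}\\A_i&E_{i,l}\end{pmatrix}.$$
So $\alpha$ is integral and $\|\alpha\|_1\le N$. Feasibility of $R\omega$ says that $\alpha\cdot\omega\ge0$, and (8) gives $\alpha\cdot w\ge0$. Thus $A(Rw)\le Ew$. We output
$$y_j=2^{(Rw)_j}=\prod_{i=0}^kp_i^{R_{ji}}.$$
Since $w_0=1$, every bound (9) also holds, with the same right-hand side, for the logarithm of the corresponding quotient at $(p,y)$.

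*Step 3: shares are preserved.* Fix a share of length at most $T$. Divide all its monomials by one that is largest at $(2^\omega,2^\gamma)$. Let $u_i\le1$ be the resulting quotients at that point, and $u_i'$ the quotients at $(p,y)$.

- If $u_i\ge2^{-C}$, then (9) was imposed in both directions. This gives $|\log u_i'-\log u_i|\le1/K$.
- If $u_i<2^{-C}$, then (9) gives $u_i'\le2^{-C}$.

In both cases $|u_i-u_i'|\le1/K$. Let $P,Q$ and $P',Q'$ be the normalized sums at the two points. The normalizing monomial contributes $1$, so $P'+Q'\ge1$. Therefore
$$\Bigl|\frac P{P+Q}-\frac{P'}{P'+Q'}\Bigr|\le\frac{P\,|Q'-Q|+Q\,|P-P'|}{(P+Q)(P'+Q')}\le\frac TK.$$
By (7), passing from $(2^\omega,2^\gamma)$ to $(\tilde p,\tilde y)$ costs another $2/K$. The total is at most $\rho$. ∎

#### 4.2.3 Algorithm for arbitrary games

**Algorithm 1.** *Input:* a game and a precision $\varepsilon$.

1. Let $\rho$ be the largest power of two with $\rho\le\varepsilon/(512n)$. Put $r=4nm$ and $T=2mn^2$.
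2. Compute $\tilde p$ by Lem. 4.3(a).
3. Form a sparse game by replacing $p$ with $\tilde p$, scaled by a common power of two so that each total is at most one. Put the remaining probability on self-loops.
4. Apply Thm. 3.6 to this game. Collect the entries of both layouts in $\tilde y$, padded with ones to length $r$. Let $\tilde L,\tilde U$ be their valuations.
5. Compute the power products $y$ by Lem. 4.3(b). Let $(L,\sigma)$ and $(U,\tau)$ be defined by the same layouts with entries $y$.
6. Round $\tilde L-\rho$ down and $\tilde U+\rho$ up to multiples of $\rho$, obtaining $\mathsf l$ and $\mathsf u$.
7. Return $\mathsf l$, $\mathsf u$, the layouts and the exponents of $y$.

**Theorem 4.4.** *Alg. 1 is deterministic and strongly polynomial. For every finite concurrent stochastic game with real transition probabilities and every precision $\varepsilon$, it returns:*

*(a) explicit dyadic numbers with $\mathsf l(s)\le V(s)\le\mathsf u(s)$ and $\mathsf u(s)-\mathsf l(s)\le\varepsilon$ for all states $s$;*

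*(b) a lower certificate $(L,\sigma)$ and an upper certificate $(U,\tau)$ with*
$$L\le V\le U\le(1+\varepsilon)L,$$
*given by layouts whose entries are power products with exponents of $\mathrm{poly}(n,m,\log(1/\varepsilon))$ bits.*

*In particular, from every state $s$, the strategy $\sigma$ guarantees reachability probability at least $V(s)/(1+\varepsilon)$, and $\tau$ keeps it at most $(1+\varepsilon)V(s)$.*

*Proof.* *Complexity.* Apart from identifying the positive transitions, only Step 2 accesses the probabilities. It is strongly polynomial by Lem. 4.3(a). All later steps are polynomial-time computations on data of size $\mathrm{poly}(n,m,\log(1/\varepsilon))$. In Step 6, the rounding is done by bisection with sparse comparisons.

*Soundness.* The two layouts have at most $2n+2nm\le r$ entries. Each share $[\mathsf{up}:\mathsf{down}]$ has length at most $mn^2$ and is unaffected by the common scaling in Step 3. By Lem. 4.3(b), the shares in items 1 and 2 of Thm. 3.6 are at least $\frac12+\rho$ at $(p,y)$. Empty sums remain empty. So $(L,\sigma)$ and $(U,\tau)$ are certificates of the input game, and Lem. 2.3 gives $L\le V\le U$.

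*Relative precision.* Fix $s$ with $U(s)>0$, as otherwise there is nothing to show. Then $\tilde U(s)>0$, so $\tilde L(s)>0$ by item 3, and hence $L(s)>0$. Marking the two layouts by superscripts, we have $U(s)/L(s)=P/Q$ for
$$P=\Bigl(\sum_{j\le\mathrm{lev}^U(s)}g^U_j\Bigr)\Bigl(\sum_jg^L_j\Bigr),\qquad Q=\Bigl(\sum_{j\le\mathrm{lev}^L(s)}g^L_j\Bigr)\Bigl(\sum_jg^U_j\Bigr).$$
The share $[P:Q]$ has length at most $2n^2$. By item 3 and the Lipschitz bound, it is at most $\frac12+34n\rho$ at $\tilde y$. Hence it is at most $\frac12+35n\rho$ at $y$, and
$$\frac{U(s)}{L(s)}\le\frac{1+70n\rho}{1-70n\rho}\le1+280n\rho\le1+\varepsilon.$$
This proves (b). The claim about the strategies follows from Lem. 2.3.

*Additive precision.* The numbers $L(s)$ and $U(s)$ are themselves shares of length at most $n$. They are therefore within $\rho$ of $\tilde L(s)$ and $\tilde U(s)$, which gives $\mathsf l\le L\le V\le U\le\mathsf u$. By item 3, $\tilde U-\tilde L\le135n\rho$. Thus $\mathsf u-\mathsf l\le135n\rho+4\rho\le\varepsilon$. ∎

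**Remark 4.5.** The lifted shares have margin $\rho$. The certificates therefore remain valid if each strategy weight changes by a factor of at most $e^{\rho}$. For rational input, numerical evaluation of logarithms thus gives, in polynomial time, floating-point weights with $O(\log(n/\varepsilon))$ significant bits. Frederiksen and Miltersen proved that near-optimal floating-point strategies exist [8]. They also studied strategies whose probabilities are monomials in the precision [9], whereas ours are monomials in the transition probabilities.

## 5 An example showing the need for symbolic output

Thm. 4.4 gives explicit numbers for additive precision but power products for relative precision. This difference cannot be avoided.

**Proposition 5.1.** *No deterministic algorithm using $+,-,\times,\div$ and comparisons outputs a number within a factor $2$ of the value with a number of operations independent of the probabilities. This holds already for $|S^?|=1$ and two actions per player.*

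*Proof.* In Ex. 4.1, take $p_1=p_2=p_3=1$. Then $V(s)=\sqrt{p_4}/(1+\sqrt{p_4})$.

Every rational function of $p_4$ has constant sign for all sufficiently small $p_4>0$. By induction over its boundedly many steps, the algorithm therefore takes the same branches for all such $p_4$ and outputs a fixed rational function. This function is zero or asymptotic to $cp_4^{\,j}$, with $c\neq0$ and $j$ an integer. Its ratio to $V(s)$ thus tends to $0$ or is unbounded as $p_4\to0$. ∎

## 6 A variant for mean payoff

In Case 2 of Lem. 4.3, the probabilities enter only through comparisons of products. We can therefore run the algorithm with an infinitesimal stopping probability.

**Corollary 6.1.** *Consider a finite concurrent stochastic game with real probabilities and real rewards $\mathsf r(s,a,b)\in[0,1]$. Its mean-payoff values can be enclosed in intervals of width $\varepsilon$ with $\mathrm{poly}(n,m,\log(1/\varepsilon))$ arithmetic operations, comparisons and bit operations.*

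*Proof.* For $0<\mu\le1$, build a reachability game with new states $\mathsf f$ and $\mathsf z$. Under $(a,b)$, the state $s$ moves:

- to each old state $t\ne s$ with probability $\delta(s,a,b,t)/2$;
- to $\mathsf f$ with probability $\mu\,\mathsf r(s,a,b)/2$;
- to $\mathsf z$ with probability $\mu(1-\mathsf r(s,a,b))/2$.

Otherwise it loops. The equation $D_x(s)=0$ becomes
$$(1+\mu)\,x(s)=\operatorname{val}\Bigl[\mu\,\mathsf r(s,a,b)+\sum_t\delta(s,a,b,t)\,x(t)\Bigr]_{a,b}.$$
Its unique solution is the normalized discounted value with stopping probability $\mu/(1+\mu)$. As $\mu\to0$, this converges to the mean-payoff value [15].

For small $\mu$, Alg. 1 enters Case 2. Every number it compares then has the form $c\mu^j$ with $c>0$. Store such a number as $(c,j)$. Declare the one with larger $j$ to be smaller, and compare the coefficients if the exponents are equal.

There are finitely many comparisons, so this simulation coincides with the actual run for all sufficiently small $\mu$. The returned closed intervals contain all the corresponding discounted values, and hence their limit. ∎

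The corollary bounds only the number of operations. We make no claim here about the length of intermediate numbers.

## 7 Conclusion

SVI shows that some probabilistic cycles can be solved with effort independent of their probabilities. We have obtained such a guarantee, with a polynomial bound, for approximating reachability in all finite concurrent stochastic games. The bounds come with strategies that certify them through one Bellman step, and no decomposition into end components is needed. The method rests on the fact that a certificate with a margin depends only on approximate comparisons between monomials of degree at most three. Whether an iteration as simple as SVI can achieve the same guarantee remains open.

## References

[1] A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

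[3] M. Azeem, J. Křetínský, M. Weininger. Sound value iteration for simple stochastic games. GandALF 2025. arXiv:2509.14112.

[4] S. Basu, M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. J. Symbolic Comput. 45, 2010.

[5] L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. J. Comput. Syst. Sci. 68, 2004.

[6] H. Everett. Recursive games. Contributions to the Theory of Games III, 1957.

[7] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 1987.

[8] S. K. S. Frederiksen, P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.

[9] S. K. S. Frederiksen, P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. RP 2013.

[10] M. Grobelna, J. Křetínský, M. Weininger. Stopping criteria for value iteration on concurrent stochastic reachability and safety games. LICS 2025. arXiv:2505.21087.

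[11] S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735, 2018.

[12] K. A. Hansen, R. Ibsen-Jensen, P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. Theory Comput. Syst. 55, 2014.

[13] E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.

[14] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.

[15] J.-F. Mertens, A. Neyman. Stochastic games. Int. J. Game Theory 10, 1981.

[16] OpenAI. Preprint on strongly polynomial linear programming and the extremal-prices method, 2026. Cited as described in [2], where it is reference 27.

[17] K. Phalakarn, T. Takisaka, T. Haas, I. Hasuo. Widest paths and global propagation in bounded value iteration for stochastic games. CAV 2020.

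[18] T. Quatmann, J.-P. Katoen. Sound value iteration. CAV 2018.

[19] A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.
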